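# Characterization of the Data-Processing Divergences Whose Capacity Is Additive on Positive Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every divergence $D$ defines a generalized channel capacity through the dual formula $C_D(Q)=\inf_q\max_j D(Q_j,q)$. Among the real-valued divergences on strictly positive finite probability vectors that satisfy the data-processing inequality, we determine all those for which $C_D$ is additive on products of channels with positive entries. No continuity, convexity or additivity of $D$ is assumed. Up to a constant factor, the solutions are the difference quotients of the Rényi divergence between two finite orders $\beta\le 0\le\alpha$, together with two families, indexed by a probability measure, in which one order is infinite. These are also exactly the divergences whose Sibson-type mutual information is additive. It follows that the Rényi divergences of order $0<\alpha\le\infty$ are the only lower semicontinuous data-processing divergences whose capacity is additive on all finite channels and equals $\log 2$ on the noiseless binary channel.

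**Key words:** Channel capacity, generalized information measure, information radius, additivity, Rényi divergence.

## 1. INTRODUCTION

Shannon's capacity [18] of two channels used in parallel is the sum of their capacities. This is why a bound for codes of arbitrary length can be computed from a single transition matrix. Ziv and Zakai [20], and later Polyanskiy and Verdú [16], showed that converse bounds can be derived from other measures satisfying the data-processing inequality. To apply such a bound to long codes one again needs a rule for product channels. Additivity holds for the capacity of order $\alpha$ (Gallager [10], Sibson [19], Arimoto [3], Csiszár [7]). Versions with the arguments of the divergence reversed are studied in [9] and [12].

Ben-Tal and Teboulle [4] proposed a generalized capacity theory based on the information measure of Burbea and Rao [5]. They showed that two features of the classical theory survive. The capacity is the radius of the smallest divergence ball containing the columns of the channel, and it is explicit for symmetric channels. Their dual formula makes sense for every divergence. This raises the question of which divergences also preserve additivity.

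In this paper the question is answered for all real-valued data-processing divergences, on finite channels with positive entries. Besides the Rényi capacities and their reversed forms, the answer contains a two-parameter family joining them and two families indexed by a measure. To our knowledge these have not been considered as channel capacities.

The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [15]. They proved that a finite data-processing divergence which is itself additive is a mixture of Rényi divergences in the two directions; see also Gour and Tomamichel [13]. Rubboli, Haapasalo and Tomamichel [17] recently obtained a corresponding classification of conditional entropies. These theorems admit arbitrary mixtures, and they do not address whether additivity survives minimization over a center $q$. We use the large-sample theorem of [15] in one step of the proof.

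The paper is organized as follows. Section 2 introduces product channels and treats the Burbea–Rao capacities, which in general do not obey data processing. In Section 3 we state the main result (Theorem 3.1) and prove sufficiency by means of optimality conditions. Necessity is proved in Section 4. Section 5 contains the formula for symmetric channels, the characterization of the Rényi divergences, and examples. Concluding remarks are given in Section 6.

## 2. THE CAPACITY OF A PRODUCT CHANNEL

A channel with $m$ inputs and $n$ outputs is a matrix $Q=(Q_{kj})$ whose $j$-th column $Q_j$ is the output distribution for input $j$. Parallel use of two channels corresponds to the Kronecker product $Q\otimes Q'$. Unless stated otherwise, channels and probability vectors have strictly positive entries. Stochastic matrices used for processing may contain zeros. The uniform probability vector is denoted by $u$.

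For a convex function $\phi$, the capacity studied in [4] is

$$C_\phi(Q)=\sup_p\sum_k\Big\{\sum_j p_j\phi(Q_{kj})-\phi\Big(\sum_jp_jQ_{kj}\Big)\Big\}.\tag{2.1}$$

Shannon's capacity is the case $\phi(t)=t\log t$. No essentially different member of this family has a product rule of any kind.

**Proposition 2.1.** *Let $\phi$ be convex and twice continuously differentiable on $(0,1]$. If $C_\phi(Q\otimes Q')$ depends only on $C_\phi(Q)$ and $C_\phi(Q')$, then $\phi(t)=ct\log t$ up to an affine function.*

**Proof.** Let $Q'$ have the single column $(a,1-a)$. Like the $1\times1$ channel it has capacity zero, so $C_\phi(Q\otimes Q')=C_\phi(Q)$. The left side is $C_{\tilde\phi}(Q)$, where $\tilde\phi(t)=\phi(at)+\phi((1-a)t)$.

Take $Q$ with columns $(s,t,1-s-t)$ and $(t,s,1-s-t)$. The uniform input is optimal by symmetry and concavity, so $C_\phi(Q)=\phi(s)+\phi(t)-2\phi(\frac{s+t}2)$. Thus $\tilde\phi-\phi$ satisfies Jensen's equation for $s+t<1$. It is therefore affine on $(0,\frac12)$ and then, by taking $t$ small, on $(0,1)$. For $g(t)=t^2\phi''(t)$ this gives $g(at)+g((1-a)t)=g(t)$. Hence $g(t)=ct$. □

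## 3. THE GENERALIZED CAPACITY AND ITS OPTIMALITY CONDITIONS

A *pair* $E=(P,R)$ consists of two positive probability vectors on one finite alphabet. Products of pairs are taken componentwise. We write $E\succeq E'$ if $E'=(TP,TR)$ for a stochastic matrix $T$. A *divergence* is a real function on pairs such that

$$D(P,P)=0,\qquad D(E)\ge D(E')\quad\text{whenever }E\succeq E'.$$

In particular $D\ge0$. The capacity and the mutual information associated with $D$ are

$$C_D(Q)=\inf_q\max_jD(Q_j,q),\qquad I_D(p,Q)=\inf_qD(p\circ Q,\;p\otimes q),\tag{3.1}$$

where $p\circ Q$ is the joint distribution $(p_jQ_{kj})$. The first formula has the form of [4, Corollary 3.1], and the second follows Sibson [19].

Before stating the main result we fix notation for the Rényi divergences. Let $q$ be a positive vector, not necessarily normalized, and put $L_k=\log(P_k/q_k)$. Define

$$K_t(P,q)=\frac1{t-1}\log\sum_kP_ke^{(t-1)L_k},\qquad \pi_t(k)=\frac{P_ke^{(t-1)L_k}}{\sum_lP_le^{(t-1)L_l}}.\tag{3.2}$$

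The limiting values are $K_1=\sum P_kL_k$, $K_\infty=\max L$ and $K_{-\infty}=\min L$. Letters maximizing $L$ are called *top* letters, and those minimizing $L$ are *bottom* letters. The function $t\mapsto K_t$ is smooth and nondecreasing on $\mathbb R$, with derivative denoted by $K_t'$. For finite $t$, $K_t$ is strictly increasing in each $L_k$.

On pairs, $K_t$ is the Rényi divergence of order $t$ when $t>0$. Moreover,

$$K_t(P,R)=\tfrac{t}{1-t}K_{1-t}(R,P)\quad(t<1),\qquad K_0'(P,R)=K_1(R,P).\tag{3.3}$$

Hence $K_t$ for $t\ge0$, $-K_t$ for $t\le0$, and $K_0'$ are continuous divergences, additive on products of pairs [8].

**Theorem 3.1.** *For a divergence $D$ the following are equivalent.*

*(a) $C_D(Q\otimes Q')=C_D(Q)+C_D(Q')$ for all positive channels.*

*(b) $I_D(p\otimes p',Q\otimes Q')=I_D(p,Q)+I_D(p',Q')$ for all positive channels and positive input distributions.*

*(c) $D$ is a nonnegative multiple of a divergence of one of the following types:*

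$$\begin{aligned}
&\text{(I)}&&D_{\alpha,\beta}=\frac{K_\alpha-K_\beta}{\alpha-\beta},&&-\infty<\beta\le0\le\alpha<\infty,\quad D_{0,0}:=K_0';\\
&\text{(II)}&&K_\infty-\int K_t\,d\nu(t),&&\nu\text{ a probability measure on }[-\infty,0];\\
&\text{(III)}&&\int K_t\,d\nu(t)-K_{-\infty},&&\nu\text{ a probability measure on }[0,\infty].
\end{aligned}$$

Shannon's capacity corresponds to $D_{1,0}$. The case $\beta=0<\alpha$ gives the Rényi capacities, and $\alpha=0$ gives the reversed ones. Hilbert's projective metric $H=K_\infty-K_{-\infty}$ belongs to both (II) and (III).

The rest of this section proves that (c) implies (a) and (b). For unnormalized $q$ we let $D(P,q)$ mean $D(P,q/\sum q_k)$. Rescaling $q$ adds the same constant to every $K_t$, so formulas (I)–(III) remain valid for such $q$.

**Lemma 3.1.** *Let $w=\min Q_{kj}$. For every divergence, the infimum defining $C_D(Q)$ may be restricted to probability vectors with all $q_k\ge w/(2n)$. In particular it is attained if $D$ is continuous.*

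**Proof.** Suppose $q'$ is obtained from $q$ by moving mass from $l$ to $k$, and $q'_k/q'_l\le Q_{kj}/Q_{lj}$. Consider the processing which, with probability $\theta$, redraws a letter in $\{k,l\}$ from $Q_j$ conditioned on $\{k,l\}$. It fixes $Q_j$, and for a suitable $\theta\in[0,1]$ it maps $q$ to $q'$. Thus $D(Q_j,q')\le D(Q_j,q)$.

Choose $l$ with $q_l\ge1/n$. Raise each entry smaller than $w/(2n)$ to that value, taking the mass from $l$. Since $w\le 1/n$, the $l$-th entry stays at least $1/(2n)$. Each new ratio is then at most $w\le Q_{kj}/Q_{lj}$, for every $j$. □

Given $q$, call an input $j$ *active* if it maximizes $D(Q_j,q)$. Let $\pi_{j,t}$ be the distribution in (3.2) for $(Q_j,q)$.

**Theorem 3.2.** *Let $D$ be of type (I), (II) or (III). The corresponding condition below is sufficient for $q$ to attain $C_D(Q)$. If $D\neq H$, it is also necessary.*

*(I) There are weights $p_j\ge0$ of sum one, supported on the active inputs, with $\sum_jp_j\pi_{j,\alpha}=\sum_jp_j\pi_{j,\beta}$. For $\alpha=\beta=0$ this equation is replaced by $q_k\propto\prod_jQ_{kj}^{p_j}$.*

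*(II) Every output is a top letter of $(Q_j,q)$ for some active $j$.*

*(III) Every output is a bottom letter of $(Q_j,q)$ for some active $j$.*

**Proof.** Write a competing center as the entrywise product $qz$, with $z>0$.

*Type (I), $\alpha>\beta$.* Let $\|z\|_{s,\pi}$ be the power mean of order $s$ under $\pi$, and let $\pi(z)$ be the arithmetic mean. By (3.2),

$$K_t(P,qz)=K_t(P,q)-\log\|z\|_{1-t,\pi_t}.$$

Since $1-\alpha\le1\le1-\beta$, monotonicity of power means gives

$$(\alpha-\beta)\big[D(P,qz)-D(P,q)\big]\ge\log\pi_\beta(z)-\log\pi_\alpha(z).\tag{3.4}$$

Under the stated condition some active $j$ has $\pi_{j,\beta}(z)\ge\pi_{j,\alpha}(z)$, which proves sufficiency. Conversely, the gradient of $v\mapsto D(Q_j,qe^{-v})$ at zero is $(\pi_{j,\alpha}-\pi_{j,\beta})/(\alpha-\beta)$. At a minimum of a finite maximum of smooth functions, a convex combination of the active gradients vanishes.

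*Type (I), $\alpha=\beta=0$.* The same first-order condition says that $\sum_jp_j\log(q_k/Q_{kj})$ is independent of $k$. When it holds, all probability vectors $q'$ satisfy

$$\sum_jp_jK_1(q',Q_j)=\sum_jp_jK_1(q,Q_j)+K_1(q',q).\tag{3.5}$$

This gives sufficiency.

*Type (II).* Rescale $z$ so that $\min z=z_k=1$, and choose an active $j$ for which $k$ is a top letter. Replacing $q$ by $qz$ leaves $L_k$ unchanged and increases no entry of $L$. So $K_\infty$ is unchanged and no $K_t$ increases. Hence $D(Q_j,qz)\ge D(Q_j,q)$.

Conversely, suppose $k$ is a top letter for no active input, and decrease $q_k$ slightly. For every active input, $K_\infty$ is unchanged, $K_{-\infty}$ does not decrease, and each $K_t$ of finite order strictly increases. Unless $\nu=\delta_{-\infty}$, this strictly lowers $\max_jD(Q_j,q)$.

*Type (III).* Argue in the same way with $\max z=z_k=1$ and bottom letters. For necessity, increase $q_k$. □

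**Theorem 3.3.** *For $D=D_{\alpha,\beta}$ with $\alpha>\beta$, the infimum defining $I_D(p,Q)$ is attained at the vector of Gini means*

$$q_k\propto\Big(\sum_jp_jQ_{kj}^\alpha\Big/\sum_jp_jQ_{kj}^\beta\Big)^{1/(\alpha-\beta)}.$$

*For $D_{0,0}$, type (II) and type (III), it is attained at $q_k\propto\prod_jQ_{kj}^{p_j}$, $q_k\propto\max_jQ_{kj}$ and $q_k\propto\min_jQ_{kj}$, respectively.*

**Proof.** Consider the pair $(p\circ Q,p\otimes q)$ and multipliers $z$ depending only on $k$. The output marginal of $\pi_t$ is proportional to $q_k^{1-t}\sum_jp_jQ_{kj}^t$. At the stated $q$ it is the same for $t=\alpha$ and $t=\beta$, so the right side of (3.4) vanishes. For $D_{0,0}$ use (3.5). For type (II), every $k$ occurs in a top letter $(j,k)$, so the sufficiency argument of Theorem 3.2 applies. Type (III) is the same with bottom letters. □

**Corollary 3.1.** *Statement (c) of Theorem 3.1 implies (a) and (b).*

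**Proof.** The listed divergences are continuous and additive on products of pairs. The centers in Theorem 3.3 are multiplicative under products, which gives (b).

Let $D\ne H$, and take optimal centers $q,q'$ for $Q,Q'$. At $q\otimes q'$, the active inputs, top letters, bottom letters and distributions $\pi_{j,t}$ are the products of those of the factors. So the conditions of Theorem 3.2 pass to $q\otimes q'$, with weights $p\otimes p'$ in type (I). This gives (a).

Finally, for $t<0$ we have $0\le K_t-K_{-\infty}\le(1-t)^{-1}\log(1/\min_k P_k)$, uniformly in $q$. Thus $C_H$ is the limit, as $t\to-\infty$, of the additive capacities of $K_\infty-K_t$. □

Proving additivity by multiplying optimality conditions is the classical method for the Rényi capacities; see [10], [14]. The argument for types (II) and (III) follows the Collatz–Wielandt principle of nonlinear Perron–Frobenius theory [11].

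## 4. NECESSARY CONDITIONS FOR ADDITIVITY

We treat (a) and (b) together. Put

$$F(Q,q)=\max_jD(Q_j,q)\ \text{ in case (a)},\qquad F(Q,q)=D(u\circ Q,u\otimes q)\ \text{ in case (b)},$$

and let $F(Q)=\inf_qF(Q,q)$. Each hypothesis makes the corresponding $F$ additive. Data processing gives two bounds.

**(U)** If $E\succeq(Q_j,q)$ for every $j$, then $F(Q,q)\le D(E)$.

**(L)** Suppose $(Q_j,q)\succeq E_j$ for pairs $E_j$ on a common alphabet. Then $F(Q,q)\ge D(\bar E)$, where $\bar E$ is any one of the $E_j$ in case (a), and their average in case (b).

In (L) we can therefore arrange that a given convex function, evaluated at $\bar E$, is at most its average over the $E_j$.

The first step is to recover $D$ from $F$. For $E=(P,R)$ put $E_\varepsilon=((1-\varepsilon)P+\varepsilon R,R)$. For small $\varepsilon>0$, the pair $E_\varepsilon$ is the image of $E$ under a stochastic matrix with positive entries. In the same way $E$ is such an image of $E_{-\varepsilon}$. Distances between pairs are measured by the sum of the two $\ell_1$ distances.

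**Lemma 4.1.** *If $E'$ is the image of $E$ under a stochastic matrix $T$ with positive entries, then $\tilde E\succeq E'$ for every $\tilde E$ sufficiently close to $E$.*

**Proof.** If $P=R$, the components of $E'$ coincide and every pair dominates it. Otherwise $P,R$ are linearly independent. For $(\tilde P,\tilde R)$ near $E$ there are uniformly bounded row vectors $a,b$ with $a\tilde P=b\tilde R=1$ and $a\tilde R=b\tilde P=0$. The matrix

$$T+T(P-\tilde P)a+T(R-\tilde R)b$$

has column sums one and maps $\tilde E$ to $E'$. Its entries are positive when $\tilde E$ is close to $E$. □

For a pair $E$ on an alphabet $B$, let $W^N(E)$ be the *pulse-position channel* with inputs $1,\dots,N$ and outputs in $B^N$. On input $j$, coordinate $j$ has law $P$ and the other coordinates have law $R$, all independently. This familiar construction also underlies the convex-split lemma [2]. We need a property of it that holds for every center.

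**Lemma 4.2.** *Let $\rho=\max_kP_k/R_k$. For every probability vector $q$ on $B^N$ there are pairs $E_j$ on $B$ with $(W^N(E)_j,q)\succeq E_j$ and*

$$\frac1N\sum_j\|E_j-E\|\le2\rho N^{-1/2}+N^{-1/4}.$$

**Proof.** Let $S=\{y:q(y)>\sqrt N\,R^{\otimes N}(y)\}$, so that $R^{\otimes N}(S)\le N^{-1/2}$. Let $T_j$ output $y_j$ if $y\notin S$, and an independent sample from $R$ if $y\in S$. Let $E_j$ be the image of $(W^N(E)_j,q)$ under $T_j$. Both its components are positive. Since $W^N(E)_j(S)\le\rho N^{-1/2}$, the first component is within $2\rho N^{-1/2}$ of $P$.

Take expectations under $R^{\otimes N}$ and put

$$\xi=\frac{q}{R^{\otimes N}}\mathbf 1_{S^c},\qquad \xi_j=\mathbb E[\xi\mid y_j]-\mathbb E\xi.$$

Then $T_jq-R=R\,\xi_j$, so $\|T_jq-R\|_1^2\le\mathbb E\xi_j^2$. The $\xi_j$ are projections of $\xi$ onto mutually orthogonal subspaces. Hence $\sum_j\mathbb E\xi_j^2\le\mathbb E\xi^2\le\sqrt N$. The Cauchy–Schwarz inequality completes the proof. □

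By (L) and the two lemmas, every divergence satisfies

$$D(E)\le F\big(W^N(E_{-\varepsilon})\big)\quad\text{for small fixed }\varepsilon>0\text{ and all large }N.\tag{4.1}$$

Let $G$ be a bounded function on $[-\infty,\infty]$ that is continuously differentiable on $\mathbb R$. Its values at $\pm\infty$ need not be its limits. Define

$$\Delta G(t)=\frac{1+|t|}{t}\big(G(t)-G(0)\big),\quad \Delta G(0)=G'(0),\quad \Delta G(\pm\infty)=\pm\big(G(\pm\infty)-G(0)\big).$$

We write $K(E)$ for the function $t\mapsto K_t(E)$.

**Theorem 4.1.** *If $F$ is additive, then $D$ is continuous and additive on products of pairs. Moreover, there is a finite positive measure $\mu$ on $[-\infty,\infty]$ such that*

$$D(E)=\Lambda(K(E)),\qquad\text{where }\Lambda(G):=\int\Delta G\,d\mu.\tag{4.2}$$

**Proof.** Let $D^-\le D$ be the lower semicontinuous envelope of $D$ on each alphabet. It is again a divergence. By Lemma 4.1,

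$$D(E')\le D^-(E)\quad\text{if $E'$ is the image of $E$ under a positive stochastic matrix}.\tag{4.3}$$

Lemma 4.2 and (L) give $\liminf_NF(W^N(E))\ge D^-(E)$. Bound (U), with center $R^{\otimes N}$, gives $F(W^N(E))\le D(E)$.

The same two bounds hold for $W^N(E)\otimes W^N(E')$, with $E\otimes E'$ in place of $E$. For the upper bound use the product center. For the lower bound, partition the inputs into the $N$ sets $\{(j,j+s\bmod N):1\le j\le N\}$. On each set the channel is $W^N(E\otimes E')$ up to a relabeling of outputs, so Lemma 4.2 applies.

Additivity of $F$ now yields

$$D^-(E\otimes E')\le D(E)+D(E'),\qquad D^-(E)+D^-(E')\le D(E\otimes E').$$

Apply these inequalities to $E_\varepsilon,E'_\varepsilon$ and use (4.3):

$$D^-(E_\varepsilon\otimes E'_\varepsilon)\le D^-(E)+D^-(E'),\qquad D^-(E_\varepsilon)+D^-(E'_\varepsilon)\le D^-(E\otimes E').$$

Letting $\varepsilon\downarrow0$, lower semicontinuity shows that $D^-$ is additive.

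We next repeat, for finite alphabets, the representation argument of [15]. By (3.3), the values of the continuous function $\Delta K(E)$ are positive multiples of the Rényi divergences of $E$, of all orders in $(0,\infty]$ and in both directions. In this notation, Theorem 1 of [15] gives the following statement:

> If $\Delta K(E)>\Delta K(E')$ everywhere on $[-\infty,\infty]$, then $E^{\otimes d}\succeq E'^{\otimes d}$ for all large $d$.

Fix a pair $E^*$ with distinct components. Then $e^*=\Delta K(E^*)$ is strictly positive. If $\Delta K(E)\ge\Delta K(E')$, the quoted statement applies to $E^{\otimes s}\otimes E^*$ and $E'^{\otimes s}$. It gives $sD^-(E)+D^-(E^*)\ge sD^-(E')$ for all $s$, and hence $D^-(E)\ge D^-(E')$.

Consequently $\Delta K(E)\mapsto D^-(E)$ extends to a well-defined, monotone, rational-linear functional on the rational span of these functions. Its norm with respect to $\|\cdot/e^*\|_\infty$ equals its value at $e^*$. By continuity and the Hahn–Banach theorem it extends to $C[-\infty,\infty]$ with the same norm, and such an extension is positive. The Riesz theorem gives (4.2) for $D^-$.

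Since $0\le\Delta K(E)\le3\max_k|L_k|$, dominated convergence shows that $D^-$ is continuous. Finally, (4.3) gives $D^-(E)\le D(E)\le D^-(E_{-\varepsilon})$. Therefore $D=D^-$. □

For the rest of this section $F$ is additive, and it remains to determine $\mu$. Let the alphabet of $(P,R)$ be split into two blocks $B_1,B_2$. Call $(P,R)$ *block-optimal* if $D(P,Rz)\ge D(P,R)$ for every positive $z$ that is constant on each block.

**Lemma 4.3.** *If $(P,R)$ is block-optimal, then*

$$D(P^{\otimes d},R^{\otimes d}z)\ge D(P^{\otimes d},R^{\otimes d})$$

*for every $d$ and every positive $z$ that depends only on the blocks containing the $d$ letters.*

**Proof.** Let $\lambda_i=P(B_i)$, and let $E^i=(P^i,R^i)$ be the pair conditioned on $B_i$. Fix a small $\varepsilon>0$. Let $V$ be the channel with $N$ inputs and output alphabet $B_1^N\sqcup B_2^N$ which acts as $W^N(E^i_{-\varepsilon})$ with probability $\lambda_i$.

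Consider any center $q$ for $V$, with block masses $r_1,r_2$. Apply Lemma 4.2 within each block, and then (L). This bounds $F(V,q)$ below by the divergence of a pair with block masses $\lambda_i$ and $r_i$. Its two conditional pairs tend to $E^i_{-\varepsilon}$ as $N\to\infty$, uniformly in $q$. For large $N$ they dominate $E^i$, by Lemma 4.1. Processing each block separately, we obtain

$$F(V,q)\ge D\big(P,(r_1R^1,r_2R^2)\big)\ge D(P,R).$$

Let $\tilde P$ have block masses $\lambda_i$ and conditional laws $P^i+\varepsilon(P^i-R^i)$. Consider the processing that puts a letter of $B_i$ in position $j$ and fills the other positions independently from $R^i$. It maps $\tilde P$ to $V_j$, and it maps $R^i$ to $(R^i)^{\otimes N}$ for every $j$. A product of $d$ such maps therefore sends $R^{\otimes d}z$ to a center that does not depend on the inputs. By (U),

$$d\,D(P,R)\le d\,F(V)=F(V^{\otimes d})\le D(\tilde P^{\otimes d},R^{\otimes d}z).$$

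Let $\varepsilon\downarrow0$ and use Theorem 4.1. □

**Lemma 4.4.** *Let $(P,R)$ be block-optimal and put $f(t)=\pi_t(B_2)$. Let $g\in C^1[0,1]$ vanish at $0$ and $1$. Assume that*

*(i) all top letters lie in one block, or $g\le0$; and*

*(ii) all bottom letters lie in one block, or $g\ge0$.*

*Then $\Lambda(G)\ge0$, where $G=g\circ f$ on $\mathbb R$ and $G(\pm\infty)=0$.*

**Proof.** For a word of length $d$ with $s$ letters in $B_2$, put $\psi=g(s/d)$. Take $z=e^{-\varepsilon\psi}$ in Lemma 4.3, which replaces $L$ by $L+\varepsilon\psi$. Let $G_d(t)$ be the right derivative of $K_t$ at $\varepsilon=0$.

For finite $t$ we have $G_d(t)=\pi_t^{\otimes d}(\psi)=g_d(f(t))$, where $g_d$ is the $d$-th Bernstein polynomial of $g$. The value $G_d(\infty)$ is the maximum of $\psi$ over words of top letters, which is zero by (i). The value $G_d(-\infty)$ is the minimum of $\psi$ over words of bottom letters, which is zero by (ii).

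We may differentiate under the integral in (4.2). Indeed, for fixed $d$ and finite $t$, the derivative $\partial_\varepsilon K_t$ is a mean of $\psi$, and its $t$-derivative is a covariance of $\psi$ with $L+\varepsilon\psi$. Both are bounded uniformly in $t$ and $0\le\varepsilon\le1$. Thus $\Lambda(G_d)\ge0$.

Now $g_d\to g$ in $C^1[0,1]$ and $f'$ is bounded. Hence $\Delta G_d\to\Delta G$ uniformly, and the result follows. □

**Proof of Theorem 3.1.** By Corollary 3.1, it remains to derive (c) from the additivity of $F$. Put $c_0=\mu(\{0\})$ and

$$\omega(s)=\int_{(s,\infty]}\Big(1+\frac1{|t|}\Big)d\mu(t)\quad(s>0),\qquad \omega(s)=\int_{[-\infty,s)}\Big(1+\frac1{|t|}\Big)d\mu(t)\quad(s<0).$$

The function $\omega$ is locally integrable on $\mathbb R$, nondecreasing for $s<0$, and nonincreasing for $s>0$. By Fubini's theorem,

$$\Lambda(G)=c_0G'(0)+\int_{\mathbb R}\omega(s)G'(s)\,ds\tag{4.4}$$

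when $G$ has compact support in $\mathbb R$, and also when $G=K(E)$.

*Step 1: adding an erasure letter.* Let $(P^0,R^0)$ be any pair on $B_1$ with distinct components and log-ratio $L^0$. The function

$$\kappa(t)=\log\sum_kP^0_ke^{(t-1)L^0_k}$$

is strictly convex, and $\kappa'$ has range $(\min L^0,\max L^0)$. Let $B_2$ be a single letter, and put $P=\frac12(P^0,1)$ and $R_\theta=\frac12(R^0,e^{-\theta})$. Then $L=(L^0,\theta)$ and

$$f(t)=\frac1{1+e^{h(t)}},\qquad h(t)=\kappa(t)-(t-1)\theta.$$

For $\theta>\max L^0$, the derivative of $D(P,R_\theta)$ in $\theta$ is $\Lambda(f)$, with $f$ extended by its limits. It is nonnegative because $f$ is increasing. For $\theta<\min L^0$ it is likewise nonpositive. Hence $D(P,R_\theta)$ has a minimizer $\theta\in[\min L^0,\max L^0]$, and this gives a block-optimal pair.

*Step 2: a minimizer at an endpoint.* Suppose $\theta=\max L^0$. Then $f'>0$, and all bottom letters lie in $B_1$. Every compactly supported $C^1$ function $G\le0$ can be written as $g\circ f$ with $g\le 0$ as in Lemma 4.4. So (4.4) is nonnegative for every such $G$.

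This says that the distributional derivative of $c_0\delta_0+\omega$ is nonnegative. Therefore $c_0=0$, and $\omega$ agrees almost everywhere with a nondecreasing function. It must then equal a constant $c$ on $(0,\infty)$ and be at most $c$ on $(-\infty,0)$. Thus $\omega(s)=c\,\nu([-\infty,s))$ almost everywhere, for a probability measure $\nu$ on $[-\infty,0]$. By (4.4),

$$D=c\int(K_\infty-K_t)\,d\nu(t),$$

which is a multiple of type (II).

If $\theta=\min L^0$, the same argument with $G\ge0$ shows that $c_0=0$ and that $\omega$ is nonincreasing. This gives type (III).

*Step 3: interior minimizers.* We may now assume that $\min L^0<\theta<\max L^0$ for every choice of $(P^0,R^0)$. The top and bottom letters then lie in $B_1$, so Lemma 4.4 applies to both $g$ and $-g$. Also $h(t)\to\infty$ as $t\to\pm\infty$. Hence $\Lambda(\chi\circ h)=0$ for every compactly supported $C^1$ function $\chi$.

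Let $s_-(v)<s_+(v)$ be the two solutions of $h(s)=v$. A change of variables in (4.4) gives

$$c_0h'(0)\,\chi'(h(0))+\int_{\min h}^\infty\chi'(v)\big[\omega(s_+(v))-\omega(s_-(v))\big]dv=0.$$

On $[\min h,\infty)$, the derivative $\chi'$ can be any continuous function of compact support. Therefore

$$c_0h'(0)=0,\qquad\omega(s_+(v))=\omega(s_-(v))\quad\text{for almost every }v.\tag{4.5}$$

The closure of each nonempty level set $\{\omega>y\}$ is an interval of positive length containing $0$. By (4.5) it is invariant under the exchange of $s_-(v)$ and $s_+(v)$. So it is either $\mathbb R$, or a bounded interval $[\beta,\alpha]$ with $h(\alpha)=h(\beta)$.

Let $\mathcal J$ consist of these bounded intervals, together with $\{0\}$ if $c_0>0$. This family depends only on $\mu$. We have shown that, for every $(P^0,R^0)$, the mean of $\kappa'$ has the same value $\theta$ over all $J\in\mathcal J$. Here the mean over $\{0\}$ is the value at $0$.

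For binary pairs,

$$\kappa'(t)=\text{const}+\frac b{1+e^{-b(t-\tau)}},$$

and every $b>0$ and $\tau\in\mathbb R$ can occur. Subtract the constant, divide by $b$, and let $b\to\infty$. For each $\tau\ne0$, the proportion of $J$ lying to the right of $\tau$ is then the same for all $J\in\mathcal J$. So $\mathcal J$ has at most one member.

Since $c_0$ and $\omega$ determine $\mu$, there are $a,c\ge0$ and finite $\beta\le0\le\alpha$ with

$$\Lambda(G)=a\big[G(\infty)-G(-\infty)\big]+c\,\langle G'\rangle,\qquad D=aH+cD_{\alpha,\beta},\tag{4.6}$$

where $\langle\cdot\rangle$ denotes the mean over $[\beta,\alpha]$.

*Step 4: the two terms of (4.6) cannot both occur.* Suppose $a,c>0$. Take two blocks of two letters each, with

$$P=\tfrac12(\eta,1-\eta\,;\,1-\eta,\eta),\qquad L=(0,2\,;\,\theta,\theta+1),\qquad R_\theta=Pe^{-L}.$$

Then

$$\log\frac{f(t)}{1-f(t)}=(t-1)\theta-\zeta(t),\qquad \zeta(t)=\log\frac{\eta+(1-\eta)e^{2(t-1)}}{1-\eta+\eta e^{t-1}}.$$

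The number $\theta^*=\langle\zeta'\rangle$ tends to $2$ as $\eta\downarrow0$. Fix $\eta$ so that $\theta^*>1$.

The derivative of $D_{\alpha,\beta}(P,R_\theta)$ in $\theta$ is $\langle f'\rangle$, which has the sign of $\theta-\theta^*$. The function $H(P,R_\theta)=\max(2,\theta+1)-\min(0,\theta)$ is nonincreasing for $\theta\le1$ and has slope one for $\theta>1$. Hence $D(P,R_\theta)$ has a minimizer in $[1,\theta^*)$. There $\langle f'\rangle<0$, and the only bottom letter lies in $B_1$.

Apply Lemma 4.4 with $g(x)=-x(1-x)^d$. For large $d$, $g'$ is positive on the interval $f([\beta,\alpha])$. Then (4.6) gives $\Lambda(G)=c\langle(g\circ f)'\rangle<0$, a contradiction.

Thus $a=0$ or $c=0$, and in either case (c) holds. □

## 5. SYMMETRIC CHANNELS AND THE RÉNYI CAPACITIES

A channel is *symmetric* if its rows are permutations of one another and so are its columns. Every capacity in Theorem 3.1 has an explicit formula for these channels, as in [4, Theorem 4.2].

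**Theorem 5.1.** *If $D$ satisfies the conditions of Theorem 3.1 and $Q$ is a positive symmetric channel, then $C_D(Q)=D(Q_1,u)$.*

**Proof.** At $q=u$ all inputs are active. The sums $\sum_jQ_{kj}^t$ and $\sum_j\log Q_{kj}$ do not depend on $k$, and $\sum_kQ_{kj}^t$ does not depend on $j$. So condition (I) of Theorem 3.2 holds with uniform weights. Every row contains the largest and the smallest entry of $Q$, which gives conditions (II) and (III). □

In the next theorem zero probabilities are allowed everywhere, including in the center $q$ in (3.1).

**Theorem 5.2.** *Let $D$ be a lower semicontinuous function of two probability vectors on a common finite alphabet, with values in $[0,\infty]$. Assume that $D(P,P)=0$ and that $D$ satisfies the data-processing inequality. The following are equivalent.*

*(i) $C_D$ is additive on all finite channels, and the noiseless binary channel has capacity $\log2$.*

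*(ii) $D$ is the Rényi divergence of some order $\alpha\in(0,\infty]$.*

**Proof.** For finite $\alpha$, the implication from (ii) to (i) is classical [7], [10]. For $\alpha=\infty$ it follows from $C_D(Q)=\log\sum_k\max_jQ_{kj}$.

Assume (i). A channel with at most $2^s$ inputs is obtained from $s$ noiseless binary channels by deleting inputs and processing the output. Its capacity is therefore at most $s\log2$. For a positive channel, the proof of Lemma 3.1 still restricts the infimum to positive centers. The proof of (4.1) uses only data processing, so $D$ is finite on positive pairs. Theorem 3.1 thus applies to the restriction of $D$ to these pairs.

By Theorem 5.1, $D(P,u)\le\log2$ for every positive binary $P$. As $P\to(1,0)$, the quantity $K_0'(P,u)$ tends to infinity, and so does $-K_t(P,u)$ for every $t\in[-\infty,0)$. For a nonzero multiple this excludes type (III) and forces $\beta=0<\alpha$ in type (I). By Fatou's lemma it forces $\nu=\delta_0$ in type (II). Hence $D=cK_\alpha$ on positive pairs, with $c\ge0$ and $0<\alpha\le\infty$.

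For arbitrary $P,R$, data processing and lower semicontinuity give

$$D(P,R)=\lim_{\varepsilon\downarrow0}D\big((1-\varepsilon)P+\varepsilon u,\,(1-\varepsilon)R+\varepsilon u\big).$$

This rules out $c=0$. The Rényi divergence satisfies the same limit formula [8], so $D=cK_\alpha$ everywhere. The noiseless binary channel then has capacity $c\log2$, and so $c=1$. □

We return to positive channels. Generalized entropies often obey a nonadditive rule such as $x+y+\gamma xy$. Allowing continuous, strictly increasing rules of this kind changes only the scale.

**Corollary 5.1.** *Let $D$ be a continuous nonzero divergence. Suppose that*

$$C_D(Q\otimes Q')=\Phi\big(C_D(Q),C_D(Q')\big)$$

*for all positive channels, where $\Phi$ is continuous and strictly increasing in each variable on the range of $C_D$. Then $g\circ D$ is of type (I), (II) or (III) for some continuous strictly increasing function $g$.*

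**Proof.** By Lemma 3.1, $C_D$ is continuous on the channels of each size. Each size includes channels of capacity zero, so the range of $C_D$ is an interval containing $0$. By (4.1) this interval contains the range of $D$.

On this interval $\Phi$ is continuous, associative and cancellative, with neutral element $0$. By Aczél's theorem on the associativity equation [1], [6], there is a continuous strictly increasing $g$ with $g(\Phi(x,y))=g(x)+g(y)$. In particular $g(0)=0$. Thus $g\circ D$ is a nonzero divergence whose capacity $g\circ C_D$ is additive. Apply Theorem 3.1 and rescale $g$. □

**Example 5.1.** Let $Q$ be symmetric with columns not all equal, and let $Q^\eta$ be $Q$ followed by an erasure of probability $\eta\in(0,1)$. Take $D=D_{\alpha,\beta}$ with $\alpha>\beta$. Choose $\theta$ so that $(t-1)(K_t(Q_1,u)-\theta)$ has the same value at $t=\alpha$ and $t=\beta$. The center $((1-\eta)u,\eta e^{-\theta})$ satisfies Theorem 3.2 with uniform weights. Substitution gives

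$$C_D(Q^\eta)=\frac1\sigma\log\Big(\eta+(1-\eta)e^{\sigma C_D(Q)}\Big),\qquad\sigma=(\alpha-1)(1-\beta).$$

For $\sigma=0$ the value is $(1-\eta)C_D(Q)$.

Now let $\beta<0$. On $Q$, the capacity of $K_1-K_\beta$ is the sum of the capacities of $K_1$ and $-K_\beta$, by Theorem 5.1. The erasure multiplies the first two of these three capacities by $1-\eta$, and the third by a strictly smaller factor. So the capacity of $K_1-K_\beta$ is not in general the sum of the other two.

**Example 5.2.** For Hilbert's metric put $A_{kl}=\max_j\log(Q_{kj}/Q_{lj})$. Then

$$C_H(Q)=\min_{v\in\mathbb R^n}\max_{k,l}\,(A_{kl}-v_k+v_l).$$

By linear programming duality this is the maximum cycle mean of $A$, that is, its max-plus eigenvalue. In this case additivity is the familiar rule for the eigenvalue of a max-plus tensor product.

## 6. CONCLUSIONS AND EXTENSIONS

The dual formula for channel capacity can be written for any data-processing divergence. On positive finite channels it is additive exactly for the multiples of the three families in Theorem 3.1, and the same families are singled out by additivity of the mutual information $I_D$. Each has a simple sufficient condition for optimality and an explicit value on symmetric channels. Under lower semicontinuity, requiring the noiseless binary channel to have capacity $\log 2$ leaves only the Rényi divergences.

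We have not proved a coding theorem that gives the capacities with $\beta<0<\alpha$ an operational meaning. We have also not classified the behavior at zero probabilities without the assumptions of Theorem 5.2. Finally, Theorem 3.1 constrains the restriction to commuting states of any finite quantum divergence with an additive radius. It would be interesting to know which members of the three families admit such a quantum extension.
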